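# A Short Proof of Dependency Structure Recovery for Weak Supervision Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision builds training labels from noisy sources, and doing so well requires knowing which sources depend on one another. Varma, Sala, He, Ratner and Ré (2019) gave a recovery theorem for a robust PCA estimator of this structure. Their argument modifies a primal-dual witness proof from another paper by inserting an effective-rank concentration inequality. We give a short direct proof. One trace inequality controls the low-rank component entry by entry, so its rank and tangent space never have to be identified. The only probabilistic input is the textbook bound for isotropic sample covariances. For $m$ sources of maximum degree $d$, we obtain the source block decay case with its stated tuning and sample size, and with failure probability $e^{-m}$. The strong source block case is false as printed. We give a counterexample, and prove that case at the same rate $d^2\log m$ with a corrected prefactor and tuning.

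## 1 Introduction

Hand-labeled data is expensive, and weak supervision replaces it with the votes of many imperfect sources. Sources that share a heuristic or a knowledge base tend to err together, so a model that combines the votes needs their dependency graph. That graph must be learned without seeing the true label.

Varma et al. [12] learn it by splitting the inverse covariance of the sources into a sparse part and a low-rank part. Their main result, Theorem 1 of [12], guarantees exact recovery under either of two conditions on the effective rank: source block decay (SBD) or a strong source block (SSB). Its proof reruns the proof of Theorem 4.1 of Wu et al. [15], with a tail bound of Bunea and Xiao [2] in place of the original one.

We prove the result directly. The graph is read from the sparse part alone, so our witness restricts only that part and lets the low-rank part range over the whole positive semidefinite cone. The optimality condition for the low-rank part then holds by construction. It remains to show that its error is small in every entry, which follows by taking the trace of complementary slackness over one cluster of sources.

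The proof therefore needs no joint inversion of the Hessian on two tangent spaces, no dual certificate for the rank, no curvature estimate for the set of low-rank matrices, and no effective-rank concentration inequality. It also uses no lower bound on the latent eigenvalue and no bound on the number of clusters.

One part of the printed theorem cannot be proved. Its SSB sample size grows like the reciprocal of the weakest edge, whereas any method needs the reciprocal square (Section 5). Our version of that case squares the prefactor and keeps the dependence on $d$ and $m$.

## 2 Background

**Related Work.** The primal-dual witness method is due to Wainwright [14], and Ravikumar et al. [9] combined it with Brouwer's theorem for the graphical lasso. Chandrasekaran, Parrilo and Willsky [3] extended it to latent variables, using the incoherence measures of [4]. Wu et al. [15] treat the quadratic loss used here, which is the D-trace loss of Zhang and Zou [16]. Recently, Peng and Shen [8] built a witness for a likelihood-based estimator through a chart of the fixed-rank matrices. These works allow more general sparse and low-rank parts. Our shortcut relies on the clusters and the single latent label of the weak supervision model. Appendix A gives further credits.

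**Problem Setup.** We use the model of [12]. The votes $X\in\{0,1\}^m$ and the hidden label $Y\in\{0,1\}$ form a pairwise Markov random field with positive density. In its graph $G$, the label is adjacent to every source. The singleton separator assumption of [12] says that maximal cliques meet only in $Y$. The sources thus split into cliques, called *clusters*, which are independent given $Y$. The maximum degree among the sources is $d\ge1$, so the largest cluster has $d+1$ members.

We observe $n$ independent copies of $X$ and form their centered empirical covariance $\hat\Sigma$. The true covariance $\Sigma$ has largest eigenvalue $\psi_1$ and smallest eigenvalue $\psi_m$. Let $k$ bound the sub-Gaussian norm of $\Sigma^{-1/2}(X-\mathbb EX)$. The unspecified constants of [12] depend on $k$ through Assumption 1 of [2], and ours depend on nothing else.

We write $|x|$ for the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Put
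$$h_N(M)=\tfrac12(NM+MN),\qquad h=h_\Sigma,\qquad \hat h=h_{\hat\Sigma}.$$

## 3 Learning Structures in the Weak Supervision Regime

We recall the estimator and then state the inequality on which our analysis rests.

### 3.1 Structure Learning Objective

Let $K$ be the source block of the inverse covariance of $(X,Y)$. Block inversion gives
$$\Sigma^{-1}=K-zz^T,\qquad zz^T=\sigma uu^T,\quad |u|=1,\quad\sigma>0,$$
where $z$ is proportional to $\Sigma^{-1}\operatorname{Cov}(X,Y)$. Because $Y$ is binary,
$$A:=K^{-1}=\mathbb E\operatorname{Cov}(X\mid Y).$$
Hence $A$ and $K$ are block diagonal over the clusters. As in [12], $K$ is graph-structured: its nonzero off-diagonal entries are exactly the edges between sources (see [7]). Let $K_{\min}$ be the smallest magnitude of a nonzero entry of $K$.

**Algorithm 1** ([12]). Given $\lambda,\gamma>0$ and a threshold $t$, minimize
$$F(S,L)=\tfrac12\operatorname{tr}\big((S-L)\hat\Sigma(S-L)\big)-\operatorname{tr}(S-L)+\lambda\big(\gamma\|S\|_1+\operatorname{tr}L\big)$$
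subject to $L\succeq0$ and $S-L\succ0$. Return the pairs $i<j$ with $|\hat S_{ij}|>t$.

The absolute value is missing in [12]. It is needed because a positively dependent pair has $K_{ij}<0$.

### 3.2 Robust PCA without Rank Recovery

If we drop the constraint $S-L\succ0$, a symmetric pair $(S,L)$ with $L\succeq0$ is optimal exactly when $Q=(1+\lambda)I-\hat h(S-L)$ satisfies
$$Q-\lambda I\in\lambda\gamma\,\partial\|S\|_1,\qquad Q\succeq0,\qquad QL=0.\tag{1}$$

The last two conditions force $L$ to be small on any nearly invariant subspace orthogonal to $z$. For an orthogonal projection $\Theta$, we measure the failure of invariance by
$$[M]_\Theta=\|(I-\Theta)M\Theta\|_F.$$

**Lemma 1.** *Let $H\succeq aI$ and $P\succeq pI$ with $a,p>0$. Let $L\succeq0$ and $D=L-zz^T$. Suppose that $Q=P+h_H(D)$ satisfies $Q\succeq0$ and $QL=0$. Then $\|D\|\le\|P\|/a$, and every orthogonal projection $\Theta$ with $\Theta z=0$ satisfies*
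$$a\|\Theta D\|_F^2+p\operatorname{tr}(\Theta L)\le\Big([P]_\Theta+\tfrac12\|D\|\,[H]_\Theta\Big)\|\Theta D\|_F.$$

All proofs are in Appendix B.

## 4 Analysis

We first bound the sampling error, and then state the conditions and the recovery guarantees.

### 4.1 Controlling the Covariance Estimation Error

**Lemma 2.** *There is a constant $C_k$ such that, if $\zeta:=C_k\sqrt{m/n}\le1$, then with probability at least $1-e^{-m}$,*
$$(1-\zeta)\Sigma\preceq\hat\Sigma\preceq(1+\zeta)\Sigma.$$

This standard bound suffices because the effective rank obeys
$$r_e(\Sigma):=\frac{\operatorname{tr}\Sigma}{\psi_1}\ge\frac{m\psi_m}{\psi_1},\tag{2}$$
and the tuning in [12] already contains the factor $\psi_1/\psi_m$.

### 4.2 Conditions on the Effective Rank & Main Results

Fix $0<\tau\le1$. The following two conditions are from [12].

**Definition 1 (SBD Condition).** We have $r_e(\Sigma)\le m^\tau/((1+\tau)\log m)$. The original also bounds the number of clusters, which we do not need.

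**Definition 2 (SSB Condition).** We have $r_e(\Sigma)\le c_4d$ for a constant $c_4$.

**Additional Standard Conditions.** Let $\Omega$ be the space of symmetric matrices that are block diagonal over the clusters, and let $T=\{uw^T+wu^T:w\in\mathbb R^m\}$. With $\mathcal P$ denoting orthogonal projection, define
$$\begin{aligned}
\mu&=\max_{M\in\Omega,\ \|M\|_\infty=1}\|M\|=d+1,&\xi&=\max_{M\in T,\ \|M\|=1}\|M\|_\infty,\\
\alpha_\Omega&=\min_{M\in\Omega,\ \|M\|_\infty=1}\|\mathcal P_\Omega h(M)\|_\infty,&\alpha_T&=\min_{M\in T,\ \|M\|=1}\|\mathcal P_Th(M)\|,\\
\delta_\Omega&=\max_{M\in\Omega,\ \|M\|_\infty=1}\|\mathcal P_{\Omega^\perp}h(M)\|_\infty,&\delta_T&=\max_{M\in T,\ \|M\|=1}\|\mathcal P_{T^\perp}h(M)\|,\\
\beta_\Omega&=\max_{M\in\Omega,\ \|M\|=1}\|h(M)\|,&\beta_T&=\max_{M\in T,\ \|M\|_\infty=1}\|h(M)\|_\infty.
\end{aligned}$$
Set $\alpha=\min\{\alpha_\Omega,\alpha_T\}$, $\beta=\max\{\beta_\Omega,\beta_T\}$ and $\delta=\max\{\delta_\Omega,\delta_T\}$. The *standard conditions* ask that, for some $\nu\in(0,\frac12)$,
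$$\frac\delta\alpha<1-2\nu\qquad\text{and}\qquad\mu\xi\le\frac{\chi^2}2,\qquad\text{where }\chi:=\frac{\nu\alpha}{(2-\nu)\beta}.$$

We take the two $\delta$'s to be maxima, as in [3]. They are misprinted as minima in [12], which would give $\delta_T=0$ in every model by taking $M=uu^T$. Admitting nonsymmetric matrices in these definitions would not affect the proof.

**Main Results.** Fix $c\ge50C_k$, which serves as both unspecified constants $c_1,c_2$ of [12]. As there, put
$$\gamma=\frac{\chi}{2d},\qquad\rho_1=\left[\frac{6c\beta(3-2\nu)(2-\nu)\psi_1}{\nu\alpha^2\psi_m}\max\Big\{\frac\gamma{K_{\min}},\frac1\sigma,\frac1{\psi_m}\Big\}\right]^2,\qquad\rho_2=c_4\sqrt{\rho_1}.$$

**Theorem 1.** *Assume the standard conditions. Let $r\ge r_e(\Sigma)$, and set*
$$\lambda=\max\{1,\gamma^{-1}\}\,\frac{(3-2\nu)c\,\psi_1}{\psi_m}\sqrt{\frac rn}.\tag{3}$$
*If $n>\rho_1d^2r$, then the following holds with probability at least $1-e^{-m}$. The program in Algorithm 1 has a unique solution, $\hat S$ has the same support and signs as $K$, and every threshold $t\in[0,K_{\min}/2]$ returns $G$.*

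The proof does not use the term $1/\sigma$ in $\rho_1$. Since $e^{-m}\le m^{-\tau}$, the two cases follow by choosing $r$.

**Corollary 1 (Source Block Decay Case).** *Assume the standard conditions and SBD, and use (3) with $r=m^\tau$. If $n>\rho_1d^2m^\tau$, then Algorithm 1 recovers $G$ with probability at least $1-m^{-\tau}$.*

**Corollary 2 (Strong Source Block Case).** *Assume the standard conditions and SSB, and use (3) with $r=c_4^2(1+\tau)\log m$. If $n>\rho_2^2(1+\tau)d^2\log m$, then Algorithm 1 recovers $G$ with probability at least $1-m^{-\tau}$.*

Corollary 1 is the first case of the theorem in [12]. The second case is printed there with $\rho_2$ in place of $\rho_2^2$, and with $\lambda$ of order $1/n$.

The prefactors matter when interpreting these rates, both here and in [12]. By (2), the factor $(\psi_1/\psi_m)^2r$ in the sample size is always at least $m$. The proof of Corollary 2 also shows that its hypotheses force $m\le c_4^2$.

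## 5 Information-Theoretic Lower Bound

The tail bound quoted in [12] is the maximum of a term of order $n^{-1/2}$ and a term of order $n^{-1}$. The SSB argument there keeps only the second term, although the first dominates for large $n$. The resulting claim fails for every algorithm.

**Proposition 1.** *Let $m=c_4=10^6$, $d=\tau=1$ and $\nu=1/4$. There are two models with different graphs, differing only by a relabeling of the sources, that satisfy the standard conditions and SSB and have the following property. For some $n>\rho_2(1+\tau)d^2\log m$, every procedure errs with probability at least $1/3$ on one of them.*

## 6 Conclusion

In the weak supervision model, exact recovery of the graph needs only an entrywise bound on the error of the latent component. Complementary slackness gives that bound one cluster at a time. A fixed point and the isotropic covariance bound then prove the recovery theorem of [12], with the correction that its second case requires.

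## A Glossary & Extended Related Work

The proofs use the following additional notation.

| Symbol | Meaning |
|---|---|
| $\kappa$ | $\beta/\alpha$ |
| $\varepsilon$ | $\chi/(11\sqrt\mu)$, the small parameter of the proof |
| $\Vert N\Vert_c$ | $\sqrt\mu$ times the largest Euclidean norm of a column of $N$ |
| $g,q,b$ | $g=\Sigma u=qu+b$, with $q=u^T\Sigma u$ and $b\perp u$ |

**Extended Related Work.** Giraud and Tsybakov [6] suggested treating the low-rank part as a nuisance parameter. Ren and Zhou [10] recover the sparse part with a different estimator when the low-rank part is itself entrywise small. Agarwal et al. [1] impose an entrywise bound on the low-rank part as a constraint. Here we deduce an entrywise bound on its error for the unmodified estimator.

Testing an optimality equation against a cutoff, as Lemma 1 does, is the idea behind Caccioppoli's inequality for elliptic equations [5]. The comparison of $\xi$ with $\|u\|_\infty$ goes back to [4]. Proposition 1 uses Le Cam's two-point method [11]. Our account of [15] follows its description in [12].

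## B Proofs

**Proof of Lemma 1.** Since $QL=0$ and $Q\succeq0$,
$$0\ge-z^TQz=\operatorname{tr}(DQ)=\operatorname{tr}(DP)+\operatorname{tr}(DHD).$$
The matrix $D\succeq-zz^T$ has at most one negative eigenvalue, so $\operatorname{tr}(DP)\ge-\|D\|\|P\|$. Also $\operatorname{tr}(DHD)\ge a\|D\|^2$. This proves the first claim.

Put $V=\Theta D=\Theta L$, so that $VQ=0$. Writing $\Theta^\perp=I-\Theta$, expand
$$\begin{aligned}0=\operatorname{tr}(VQ\Theta)={}&\operatorname{tr}(\Theta L\Theta P)+\tfrac12\operatorname{tr}(VHV^T)+\tfrac12\operatorname{tr}(VV^TH)\\&+\operatorname{tr}(V\Theta^\perp P\Theta)+\tfrac12\operatorname{tr}(VD\,\Theta^\perp H\Theta).\end{aligned}$$
The first three terms sum to at least $p\operatorname{tr}(\Theta L)+a\|V\|_F^2$. Apply Cauchy–Schwarz to the last two. ∎

**Proof of Lemma 2.** We use Theorem 5.39 of [13]. Suppose an $n\times\ell$ matrix has independent rows with identity second-moment matrix and bounded sub-Gaussian norm. Then, with probability at least $1-2e^{-c'x^2}$, its singular values lie within $C'\sqrt\ell+x$ of $\sqrt n$. The constants $c',C'>0$ depend only on the sub-Gaussian bound.

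Apply this to the rows $(w_i,1)$, where $w_i=\Sigma^{-1/2}(X^{(i)}-\mathbb EX)$, with $x$ a large multiple of $\sqrt m$. For suitable $C_k$, with probability at least $1-e^{-m}$,
$$(1-\zeta)(|y|^2+s^2)\le\frac1n\sum_i(y^Tw_i+s)^2\le(1+\zeta)(|y|^2+s^2)\qquad\text{for all }y,s.$$
Minimizing all three expressions over $s\in\mathbb R$ gives the claim. ∎

**Consequences of the Standard Conditions.** We extract what we need by evaluating the definitions at a few matrices. Taking $M=I$ in $\beta_\Omega$ and $M=uu^T$ in $\alpha_T$ gives
$$\alpha\le\tfrac12(q+|g|)\le\psi_1\le\beta.\tag{4}$$
Thus $\kappa\ge1$. Since $\nu<\frac12$ and $2\le\mu=d+1\le2d$,
$$\mu\gamma\le\chi\le\frac1{3\kappa},\qquad\varepsilon\le\frac1{46},\qquad\sqrt\mu\,\gamma\le11\varepsilon,\qquad\kappa\varepsilon^2\le\frac\gamma{180}.\tag{5}$$
For symmetric $N$ and $M\in\Omega$, Cauchy–Schwarz gives
$$\|h_N(M)\|_\infty\le\|N\|_c\|M\|_\infty.\tag{6}$$

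**Lemma 3.** *Under the standard conditions,*
$$\text{(a) }\sqrt\mu\,\|u\|_\infty\le\frac\varepsilon\kappa,\qquad\text{(b) }|b|\le\alpha,\qquad\text{(c) }\|\Sigma-A\|_c\le\tfrac{10}3\alpha\varepsilon,\qquad\text{(d) }\psi_m\ge0.92\,\alpha.$$

*Proof.* Let $U=\|u\|_\infty$ and $M_i=ue_i^T+e_iu^T\in T$.

(a) Choose $i$ with $|u_i|=U$. Then $\|M_i\|=1+U$, so $2U\le\xi(1+U)$. As $\xi\le\chi^2/(2\mu)<1/6$, this gives $U\le6\xi/11\le3\chi^2/(11\mu)$. Now use $3\chi\le1/\kappa$.

(b) If $b\ne0$, put $w=b/|b|$ and $M=uw^T+wu^T$. Then $\|M\|=1$ and $\mathcal P_{T^\perp}h(M)=|b|ww^T$. Hence $|b|\le\delta_T\le\alpha$.

(c) By (b) and (4), $|g|^2-q^2\le(q+|g|)^2/4$, so $|g|\le5q/3$. We also have $|g_i|\le2\beta U$ for each $i$:

- If $|u_i|\ge U/2$, evaluate $\beta_T$ at $uu^T$. The $(i,i)$ entry gives $|g_iu_i|\le\beta U^2$.
- Otherwise $\|M_i\|_\infty\le U$, and evaluating $\beta_T$ at $M_i$ gives $|g_i+\Sigma_{ii}u_i|\le\beta U$, where $\Sigma_{ii}\le\beta$.

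By Sherman–Morrison, $\Sigma-A=\sigma gg^T/(1+\sigma q)$. Its columns have norm at most $|g|\,\|g\|_\infty/q\le\frac{10}3\beta U$. Apply (a).

(d) The least eigenvalue $a_0$ of $A$ has an eigenvector $y$ supported on one cluster. Then $yy^T\in\Omega$ and $h_A(yy^T)=a_0yy^T$. Evaluating $\alpha_\Omega$ there, (6) and (c) give $\alpha\le a_0+\frac{10}3\alpha\varepsilon$. Finally, $\psi_m\ge a_0$ because $\Sigma\succeq A$. ∎

**Proof of Theorem 1.** We minimize $F$ in each variable separately and show that the composition of the two minimizations has a fixed point near the truth.

*Step 1: The sample.* We have $\gamma<1$. Substituting $n>\rho_1d^2r$ into (3) gives
$$\lambda<\frac\alpha3\min\Big\{\frac{K_{\min}}\gamma,\ \psi_m\Big\}.\tag{7}$$
The votes are binary, so $\psi_m\le\Sigma_{jj}\le1/4$. With Lemma 3(d), this gives $\lambda\le\alpha/12\le1/40$. By (2) and $c\ge50C_k$,
$$\zeta\sqrt{\frac{\psi_1}{\psi_m}}\le C_k\frac{\psi_1}{\psi_m}\sqrt{\frac rn}\le\frac{\lambda\gamma}{100}.$$

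In particular $\zeta\le10^{-3}$, and we work on the event of Lemma 2. There $E:=\hat\Sigma-\Sigma=\Sigma^{1/2}Z\Sigma^{1/2}$ with $\|Z\|\le\zeta$. Hence
$$\|E\Sigma^{-1}\|\le\zeta\sqrt{\psi_1/\psi_m},\qquad\|E\|\le\zeta\beta,\qquad|Ee_j|\le\zeta\sqrt{\psi_1\Sigma_{jj}}\le\lambda\gamma/400.$$
Put $W=h_E(\Sigma^{-1})$ and $B=\hat\Sigma-A$. By (5) and Lemma 3,
$$\begin{gathered}\|W\|\le\lambda\gamma/100,\qquad\|E\|\le\alpha/100,\qquad\|E\|_c\le\alpha\varepsilon/400,\\ \|B\|_c\le3.4\,\alpha\varepsilon,\qquad0.9\,\alpha I\preceq\hat\Sigma\preceq1.001\,\beta I.\end{gathered}\tag{8}$$

*Step 2: Minimizing over $L$.* Let
$$\mathcal B=\{\Delta\in\Omega:\|\Delta\|_\infty\le1.5\,\lambda\gamma/\alpha\}.$$
Fix $\Delta\in\mathcal B$. Let $L$ minimize the strongly convex function $F(K+\Delta,\cdot)$ over all $L\succeq0$, and put $D=L-zz^T$. We claim that
$$\|\hat h(D)\|_\infty\le0.45\,\lambda\gamma.\tag{9}$$

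Optimality gives $Q\succeq0$ and $QL=0$, where
$$Q=P+\hat h(D),\qquad P=\lambda I-\hat h(\Delta)-W.$$
By (5), $\|\Delta\|\le\mu\|\Delta\|_\infty\le\lambda/(2\beta)$, so $\|P-\lambda I\|\le0.51\lambda$. Lemma 1 applies with $H=\hat\Sigma$, $a=0.9\alpha$ and $p=0.49\lambda$. It gives $\|D\|\le1.7\lambda/\alpha$.

Let $\Pi$ be the coordinate projection onto a cluster, so that $|\Pi u|\le\varepsilon/\kappa$ by Lemma 3(a). Since $A$ and $\Delta$ commute with $\Pi$,
$$[\hat\Sigma]_\Pi\le\|B\|_c\le3.4\,\alpha\varepsilon,\qquad[P]_\Pi\le[\hat\Sigma]_\Pi\|\Delta\|+\sqrt\mu\,\|W\|\le1.81\,\lambda\varepsilon.$$

Lemma 1 needs a projection that annihilates $u$, so we tilt $\Pi$ slightly. Let $\Theta$ project onto the range of $(I-uu^T)\Pi$. Then $\Theta u=0$ and $\Theta\Pi=(I-uu^T)\Pi$. As $\operatorname{tr}\Theta\le\operatorname{tr}\Pi$, it follows that $\|\Theta-\Pi\|_F^2\le2|\Pi u|^2$.

For symmetric $M$ we have $\sqrt2\,[M]_\Theta=\|\Theta M-M\Theta\|_F$, and likewise for $\Pi$. Commutators are unchanged when a multiple of $I$ is subtracted from $M$. The triangle inequality therefore gives
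$$[M]_\Theta\le[M]_\Pi+2\|M-sI\|\,|\Pi u|\qquad\text{for every }s\in\mathbb R.$$
Taking $s=\|\hat\Sigma\|/2$ and $s=\lambda$ respectively, we get $[\hat\Sigma]_\Theta\le4.5\,\alpha\varepsilon$ and $[P]_\Theta\le3\lambda\varepsilon$. Lemma 1 now yields
$$0.9\,\alpha\|\Theta D\|_F^2+0.49\,\lambda\operatorname{tr}(\Theta L)\le7\lambda\varepsilon\,\|\Theta D\|_F.$$
Dropping the trace term gives the first bound below, and completing the square gives the second:
$$\|\Theta D\|_F\le8\lambda\varepsilon/\alpha,\qquad\operatorname{tr}(\Theta L)\le28\lambda\varepsilon^2/\alpha.$$

A unit vector $y$ supported on the cluster satisfies $y=\Theta y+(u^Ty)u$ with $|u^Ty|\le\varepsilon$. Let $y'$ be such a vector for any cluster, with corresponding projection $\Theta'$. Expand both vectors in this way, and bound $y^T\Theta D\Theta'y'=y^T\Theta L\Theta'y'$ by Cauchy–Schwarz for $L\succeq0$. This gives
$$|Dy|\le(8+1.7)\frac{\lambda\varepsilon}\alpha\le\frac{10\lambda\varepsilon}\alpha,\qquad|y^TDy'|\le(28+16+1.7)\frac{\lambda\varepsilon^2}\alpha\le\frac{46\lambda\varepsilon^2}\alpha.$$
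The vector $Ae_i$ is supported on one cluster and has norm at most $\beta$. Hence
$$|(\hat\Sigma D)_{ij}|\le|(Ae_i)^TDe_j|+|Be_i|\,|De_j|\le(46\kappa+34)\lambda\varepsilon^2\le\tfrac{80}{180}\lambda\gamma,$$
by (5). This proves (9).

*Step 3: Minimizing over $S$.* Keep this $L$, and let $K+\Delta'$ minimize $F(\cdot,L)$ over $\Omega$. Optimality gives
$$\big\|\mathcal P_\Omega\big(\hat h(\Delta')-\hat h(D)+W\big)\big\|_\infty\le\lambda\gamma.$$
By the definition of $\alpha_\Omega$, together with (6), (8) and (9),
$$0.99\,\alpha\|\Delta'\|_\infty\le\|\mathcal P_\Omega\hat h(\Delta')\|_\infty\le1.46\,\lambda\gamma.$$
Thus $\Delta'\in\mathcal B$. The maps $\Delta\mapsto L$ and $L\mapsto\Delta'$ are continuous, because each minimizes a fixed strongly convex function plus a linear term that depends linearly on the input. Brouwer's theorem gives a point of $\mathcal B$ with $\Delta'=\Delta$. Fix it, and put $S=K+\Delta$.

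*Step 4: The fixed point is the solution.* By construction, $(S,L)$ satisfies all of (1), except possibly the subgradient condition at entries joining different clusters. At those entries $h_A(\Delta)$ vanishes, so
$$|Q_{ij}|\le\|\hat h(D)\|_\infty+\|W\|+\|B\|_c\|\Delta\|_\infty\le(0.46+5.1\,\varepsilon)\lambda\gamma<\lambda\gamma.$$
Hence $(S,L)$ minimizes $F$ subject only to $L\succeq0$.

Let $(S_1,L_1)$ be another minimizer. The loss is strictly convex in $S-L$, so $S_1-L_1=S-L$ and both pairs have the same $Q$. The strict inequality above forces $S_1\in\Omega$. Thus $N=S_1-S=L_1-L$ lies in $\Omega$ and satisfies $QN=0$. On each cluster $C$ this reads $Q_{CC}N_{CC}=0$. By (1), $\|Q_{CC}-\lambda I\|\le\mu\lambda\gamma<\lambda$, so $Q_{CC}$ is invertible and $N=0$.

It remains to check the constraint $S-L\succ0$. If $Q\ne0$, a top unit eigenvector $y$ of $Q$ satisfies $Ly=0$, so $Dy=-\sigma(u^Ty)u$. By Lemma 3(b),
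$$\begin{aligned}\|Q\|&=y^TPy-\sigma q(u^Ty)^2-\sigma(u^Ty)\,y^T(b+Eu)\\&\le\|P\|+\|D\|\big(|b|+\|E\|\big)\le4\lambda<1.\end{aligned}$$
Therefore $\hat h(S-L)=(1+\lambda)I-Q\succ0$. If $x$ is an eigenvector of $S-L$ with eigenvalue $s$, then $s\,x^T\hat\Sigma x=x^T\hat h(S-L)x>0$. So $S-L\succ0$.

The unique solution in Algorithm 1 thus has $\hat S\in\Omega$ and, by (7),
$$\|\hat S-K\|_\infty\le1.5\,\lambda\gamma/\alpha<K_{\min}/2.$$
The claims about support, signs and thresholds follow. ∎

**Proof of Corollaries 1 and 2.** We only need to check that $r\ge r_e(\Sigma)$. Since $\|u\|_\infty\ge m^{-1/2}$, Lemma 3(a) gives $\sqrt m\ge11\kappa\mu/\chi\ge33\kappa\mu$. In particular $\log m>1$, so SBD implies $r_e(\Sigma)\le m^\tau$.

By (2), (4) and Lemma 3(d), we also have $r_e(\Sigma)\ge0.92\,m/\kappa\ge d\sqrt m$. Under SSB this forces $\sqrt m\le c_4$. Hence $r_e(\Sigma)\le m\le c_4^2(1+\tau)\log m$. ∎

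**Proof of Proposition 1.** Write $s_i=2X_i-1$ and $s_Y=2Y-1$. For $j\in\{2,3\}$ and $a,\theta>0$, take the density proportional to
$$\exp\Big(\theta s_1s_j+a\,s_Y\sum_is_i\Big).$$
Its only edge between sources is $\{1,j\}$. SSB holds because $r_e(\Sigma)\le m=c_4$.

As $(a,\theta)\to0$, we have $\Sigma\to I/4$ and $\operatorname{Cov}(X,Y)/a\to\mathbf 1/4$. It follows that $\|u\|_\infty\to10^{-3}$, $\alpha,\beta\to1/4$, $\delta\to0$ and $\chi\to1/7$. Every $M\in T$ equals $uu^TM+(I-uu^T)Muu^T$, so $\xi\le2\|u\|_\infty$. Thus $\mu\xi\le0.004+o(1)$, whereas $\chi^2/2\to1/98$. The standard conditions therefore hold for all sufficiently small $a$ and $\theta$.

Fix such an $a$ and let $\theta\to0$. The quantities $\alpha,\beta,\gamma,\psi_1,\psi_m,\sigma$ stay bounded away from zero and infinity, and a single $k$ works for all small $\theta$. Direct calculation gives
$$A_{1j}=\frac{e^{2\theta}-e^{-2\theta}}{(2e^\theta\cosh2a+2e^{-\theta})^2},$$
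so $K_{\min}$ has order $\theta$. We may therefore choose $n>\rho_2(1+\tau)d^2\log m$ with $n=O(1/\theta)$.

The two laws of $X$ lie within $O(\theta)$ of one fixed positive law on a finite set, so their Kullback–Leibler divergence is $O(\theta^2)$. For $n$ samples it is $O(\theta)$, and by Pinsker's inequality the total variation distance tends to zero. The two error probabilities of any procedure then sum to at least $1-o(1)$. For small $\theta$, one of them is at least $1/3$. ∎
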